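\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ave}[1]{{#1}^{ave}}

\begin{document}

\title[The series envelope using supporting planes]{A short proof of the concave envelope for series reductions using supporting planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimizing the reliability of a series-parallel network calls for tight convex relaxations of the function $xy/(x+y-xy)$, which describes two edges in series. Barrera, Moreno, Mu\~noz and Romero found its concave envelope over a box with a corner at the origin. Their proof checks the concavity of a piecewise formula through a Hessian matrix, and then studies second derivatives along rays.

In this work, we prove their theorem without derivatives and without checking the concavity or convexity of any nonlinear formula. A single completed square shows that the segments joining the origin to the far edges of the graph lie in planes that stay above the graph, and this determines the envelope. The same idea gives the envelope for any number of edges in series.
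\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A basic goal in network design is to choose, within a budget, a set of links that is likely to stay connected under random failures. Merely evaluating this probability is hard in general~\cite{PB}; see~\cite{Brown} for a survey. Series-parallel graphs are an exception, since the reductions of Satyanarayana and Wood~\cite{SW} evaluate it in linear time.

Barrera, Moreno, Mu\~noz and Romero~\cite{BMMR} turned these reductions into a mixed-integer nonlinear model. Its bilinear terms are relaxed with the envelopes of McCormick~\cite{McC}. The remaining term is $xy/(x+y-xy)$, and the main theorem of~\cite{BMMR} gives its concave envelope when the lower bounds are zero. We know of two proofs. The original one is direct, and uses a Hessian matrix and convexity along rays. The other, by Barrera, Moreno and Mu\~noz~\cite[Example~4]{BMM}, applies a general theorem on ray-concave functions, whose proof compares gradients across the cells of a polyhedral subdivision. In both, the central task is to show that a piecewise candidate is concave. For the related function $x/(1-y)$, Ben-Ameur et al.~\cite{BBKM} treat the pieces of the envelope with perspective functions and second-order cones.

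A classical alternative is to find an envelope point by point, matching an affine bound with a convex combination of function values. Locatelli and Schoen~\cite{LS}, for example, compute values of bivariate envelopes together with supporting hyperplanes. We take this route, with ingredients that are already known. The segments from the origin are those of~\cite{BMMR,BMM}. The planes are the cuts in~\cite[Eq.~(6)]{BMMR}, whose validity is deduced there from the theorem. The inequality we use is the two-term Cauchy--Schwarz inequality, in the form familiar from parallel sums of resistances~\cite{AD}. Our contribution is to reverse the order of the argument: the cuts can be checked directly in one line, and the theorem follows from them.

Section~\ref{sec:concepts} fixes the notation. Section~\ref{sec:main} contains the proof (Subsection~\ref{sec:proof}), a comparison with the earlier ones (Subsection~\ref{sec:comparison}) and an extension to longer paths (Subsection~\ref{sec:paths}). Section~\ref{sec:conclusions} concludes.

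\section{Definitions and the series reduction}\label{sec:concepts}

Suppose that two edges in series operate independently, with probabilities $x$ and $y$. The series reduction merges them into one edge of reliability
\[
f(x,y)=\frac{xy}{x+y-xy},
\]
the probability that both operate given that at least one does. This function is called $f_3$ in~\cite{BMMR}. At the origin, $f$ and the fractions in~\eqref{eq:envelope} below are read as $0$.

The \emph{concave envelope} $\ave{f}$ over a box $D$ is the least concave function on $D$ that is nowhere below $f$. Every bounded function has one, namely the pointwise infimum of its concave overestimators. We use nothing beyond this definition: $\ave{f}$ is concave, and $f\leq\ave{f}\leq\ell$ whenever $\ell$ is linear and $\ell\geq f$ on $D$.

\section{Concave envelopes for series reductions}\label{sec:main}

\subsection{The envelope for two edges}\label{sec:proof}

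\begin{theorem}[{\cite[Theorem~1]{BMMR}}]\label{thm:main}
Let $0<U_x,U_y\leq 1$. Over $D=[0,U_x]\times[0,U_y]$,
\begin{equation}\label{eq:envelope}
\ave{f}(x,y)=
\begin{cases}
\dfrac{xy}{x+y-U_x\,y} & \text{if } x/U_x\geq y/U_y,\\[2ex]
\dfrac{xy}{x+y-x\,U_y} & \text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Write $a=U_x$ and $c=1-a\geq0$, and fix $v\in[0,U_y]$. The linear function
\[
\ell(x,y)=\frac{cv^2x+a^2y}{(a+cv)^2}
\]
satisfies $\ell(a,v)=av/(a+cv)=f(a,v)$. Moreover, $f\leq\ell$ on $D$. Indeed, $f=0\leq\ell$ on the axes, and elsewhere
\begin{equation}\label{eq:plane}
f(x,y)\leq\frac{xy}{x+cy}\leq\ell(x,y),
\end{equation}
first because $x\leq a$, and then because
\begin{equation}\label{eq:square}
(x+cy)(cv^2x+a^2y)-(a+cv)^2xy=c\,(vx-ay)^2\geq0.
\end{equation}
Since $\ave{f}$ is concave and lies between $f$ and $\ell$, for $t\in[0,1]$ we have
\[
t f(a,v)+(1-t)f(0,0)\leq\ave{f}(ta,tv)\leq\ell(ta,tv).
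\]
Both ends equal $tav/(a+cv)$, which is the value of $xy/(x+cy)$ at $(x,y)=(ta,tv)$. As $t$ and $v$ vary, these points fill the triangle of $D$ where $x/U_x\geq y/U_y$. This is the first case of~\eqref{eq:envelope}, and the second follows because $f$ is symmetric.
\end{proof}

\begin{remark}\label{rem:cs}
The plane need not be guessed. For $x,y>0$ in $D$ we have $1/f=(1-x)/x+1/y\geq c/x+1/y$, and~\eqref{eq:square} is the Cauchy--Schwarz inequality
\[
\Big(\frac{c}{x}+\frac1y\Big)\big(cv^2x+a^2y\big)\geq(cv+a)^2,
\]
with coefficients chosen to give equality in the direction of $(a,v)$.
\end{remark}

\subsection{Comparison with the earlier proofs}\label{sec:comparison}

Let $g$ denote the right-hand side of~\eqref{eq:envelope}. The proof in~\cite{BMMR}, which is much the shorter of the two, establishes five facts:
\begin{enumerate}
\item[(i)] $g\geq f$;
\item[(ii)] $g$ is the minimum of its two branches throughout $D$;
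\item[(iii)] each branch has a negative semidefinite Hessian matrix;
\item[(iv)] $f$ is convex along rays, by a second-derivative computation;
\item[(v)] $g$ is linear along each ray and meets $f$ where the ray leaves $D$.
\end{enumerate}
Our proof keeps the two substitutions (i) and (v), as the first inequality in~\eqref{eq:plane} and the final evaluation. The identity~\eqref{eq:square} takes the place of (ii) and (iii). No partial derivative is computed, and the two branches are never compared, because each plane is valid on the whole box. Fact (iv) is not needed at all, since a concave overestimator lies above every chord of $f$, whatever the shape of $f$ between the endpoints.

Thus the concavity of $g$ becomes a consequence of the theorem. The validity of the cuts, which~\cite{BMMR} obtains afterwards from the gradient of $g$, is already contained in~\eqref{eq:plane}. The boundary of $D$ needs no limiting argument, even at the origin, where $f$ is not differentiable.

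\subsection{An extension to longer paths}\label{sec:paths}

The proof of Theorem~\ref{thm:main} is complete, and this subsection only illustrates the reach of the method. For $n\geq2$ edges in series, the probability that all operate given that at most one fails is
\[
F(z)=\Big(\sum_{i=1}^n\frac1{z_i}-(n-1)\Big)^{-1}.
\]
We set $F(z)=0$ if some $z_i=0$, so that $F=f$ when $n=2$. Let $B=\prod_{i=1}^n[0,U_i]$ with $0<U_i\leq1$. Since $0\leq F(z)\leq z_i$ for every $i$, the envelope over $B$ vanishes at points with a zero coordinate. The other points are covered by the following formula, which we have not seen elsewhere.

\begin{theorem}\label{thm:paths}
Let $p\in B$ have positive coordinates, and label the edges so that $p_1/U_1\geq\dots\geq p_n/U_n$. Let $k$ be the least index with $\sum_{i\leq k}1/U_i\geq n-1$, and put
\[
c_k=U_k\Big(\sum_{i\leq k}\frac1{U_i}-(n-1)\Big),\qquad
c_i=1\ \text{ for } i>k,\qquad
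S=\sum_{i\geq k}\frac{c_i}{p_i}.
\]
Then the concave envelope of $F$ over $B$ satisfies $\ave{F}(p)=1/S$.
\end{theorem}

\begin{proof}
Since all $U_i\leq1$, we have $k\leq n-1$ and hence $S>0$. The choice of $k$ gives $0\leq c_k<1$. For $z\in B$ with positive coordinates,
\begin{equation}\label{eq:slack}
\frac1{F(z)}-\sum_{i\geq k}\frac{c_i}{z_i}
=\sum_{i<k}\Big(\frac1{z_i}-\frac1{U_i}\Big)+(1-c_k)\Big(\frac1{z_k}-\frac1{U_k}\Big)\geq0.
\end{equation}
Together with the Cauchy--Schwarz inequality, this yields
\[
F(z)\leq\Big(\sum_{i\geq k}\frac{c_i}{z_i}\Big)^{-1}
\leq\frac1{S^2}\sum_{i\geq k}\frac{c_iz_i}{p_i^2}=:\ell(z).
\]
On the rest of $B$ we have $F=0\leq\ell$. Therefore $\ave{F}(p)\leq\ell(p)=1/S$.

Conversely, let $t=p_k/U_k\in(0,1]$ and $w_i=\min\{U_i,p_i/t\}$. Then $w_i=U_i$ for $i\leq k$ and $w_i=p_i/t$ for $i\geq k$, so~\eqref{eq:slack} gives $F(w)=1/(tS)$. Since $0\leq p_i-tw_i\leq(1-t)U_i$ for all $i$, we can write $p=tw+(1-t)w'$ with $w'\in B$. Hence $\ave{F}(p)\geq tF(w)+(1-t)F(w')\geq1/S$.
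\end{proof}

\begin{remark}
For longer paths, interpolation along rays from the origin can fall short of the envelope. Take $B=[0,1]^3$ and $p=(1,\tfrac12,\tfrac12)$. The ray through $p$ leaves $B$ at $p$, so interpolation gives $F(p)=\tfrac13$, whereas $\ave{F}(p)=\tfrac12$.
\end{remark}

\section{Conclusions and further extensions}\label{sec:conclusions}

The envelope of Barrera, Moreno, Mu\~noz and Romero follows from the bound $x\leq U_x$ and one square. The proof works directly with the linear inequalities that a solver would use, and it adapts to the reduction of a whole path. We have not treated boxes with positive lower bounds, which arise during branch-and-bound and lie outside the scope of the original theorem. The planes remain valid there, but the segments that certify their tightness leave the box.

\begin{thebibliography}{9}

\bibitem{AD}
W.~N. Anderson, Jr. and R.~J. Duffin, \emph{Series and parallel addition of matrices}, J. Math. Anal. Appl. \textbf{26} (1969), 576--594.

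\bibitem{BMM}
J.~Barrera, E.~Moreno, and G.~Mu\~noz, \emph{Convex envelopes for ray-concave functions}, arXiv:2105.03532 (2021).

\bibitem{BMMR}
J.~Barrera, E.~Moreno, G.~Mu\~noz, and P.~Romero, \emph{Exact reliability optimization for series-parallel graphs using convex envelopes}, arXiv:2107.13333 (2021).

\bibitem{BBKM}
W.~Ben-Ameur, G.~Beraud-Sudreau, H.~Kerivin, and S.~Martin, \emph{On the delay-constrained maximum concurrent flow problem}, arXiv:2609.05068 (2026).

\bibitem{Brown}
J.~I. Brown, C.~J. Colbourn, D.~Cox, C.~Graves, and L.~Mol, \emph{Network reliability: Heading out on the highway}, Networks \textbf{77} (2021), 146--160.

\bibitem{LS}
M.~Locatelli and F.~Schoen, \emph{On convex envelopes for bivariate functions over polytopes}, Math. Program. \textbf{144} (2014), 65--91.

\bibitem{McC}
G.~P. McCormick, \emph{Computability of global solutions to factorable nonconvex programs: Part I---Convex underestimating problems}, Math. Program. \textbf{10} (1976), 147--175.

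\bibitem{PB}
J.~S. Provan and M.~O. Ball, \emph{The complexity of counting cuts and of computing the probability that a graph is connected}, SIAM J. Comput. \textbf{12} (1983), 777--788.

\bibitem{SW}
A.~Satyanarayana and R.~K. Wood, \emph{A linear-time algorithm for computing $K$-terminal reliability in series-parallel networks}, SIAM J. Comput. \textbf{14} (1985), 818--832.

\end{thebibliography}

\end{document}
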